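# The Number of Linear Queries Needed to Locate Errors in a Euclidean Distance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Euclidean distance matrix, **EDM**, of $n\ge d+2t+2$ points in $\mathbb R^d$ in which at most $t$ elements are corrupted. Alfakih, Jung, Wolkowicz and Xu locate one corrupted element by rebuilding the matrix. We ask how little information is needed to find the errors alone, when any linear function of the data may be queried in exact arithmetic.

For one error, every adaptive randomized algorithm with fewer than $\binom{d+2}{2}$ queries succeeds with probability zero on random instances with a density. In general position, $\binom{d+2}{2}+1$ queries succeed with probability at least $1-2(d+1)/n$. For $t$ errors, general position, $n\ge 6t(d+1)$ and success probability $2/3$, the optimal number of adaptive queries is $\frac12(d+\sqrt{2t})^2+O(dt^{1/4})$.

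If the queries are fixed in advance and must succeed with probability one, then exactly $\binom{d+2}{2}+t(d+1)$ are needed in general position. Deterministic fixed queries need at most eight times as many. Without general position, deterministic fixed queries must number at least $dn-d(d+3)/2$, even when only uniquely repairable instances are allowed.

## 1 Introduction

Suppose that we are given the squared distances between $n$ points in $\mathbb R^d$, and that one of them is wrong. Alfakih, Jung, Wolkowicz and Xu [1] find the position and size of the error by facial reduction. They compute Gale vectors, exposing vectors or facial vectors of overlapping principal blocks, assemble the configuration, and compare the completed EDM with the data. Their smallest blocks have order $d+2$, and one of their methods uses $n-d-1$ of these.

The required output is only two indices and one number. We study how much of this work is unavoidable.

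If the data can only be read element by element, then all $\binom n2$ elements must be read in the worst case, since the last one may be the corrupted one. We therefore allow a stronger kind of access. A *query* returns any linear function of the data. Elements, entries of centered Gram blocks, and weighted checksums are all queries. Lower bounds in this model apply to the methods of [1] and to any replacement that accesses the data linearly.

We find that one block is the limit. A block of order $d+2$ has $\binom{d+2}{2}$ elements. With fewer queries than this, no algorithm finds the error, however the queries are chosen. With one more query, the error can be found among all $\binom n2$ positions. We also determine the cost of further errors, of giving up adaptivity, and of giving up general position.

### 1.1 Related Literature

Facial reduction for EDM completion goes back to [10]. Bentert et al. [4] reduce the repair of $t$ elements to an instance with $O((dt)^2)$ points, and Bhore et al. [5] approximate the least number of changes. These works concern running time.

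Tanner and Vary [16] recover both parts of a low-rank plus sparse matrix from a number of linear measurements that grows with the matrix size. The closest upper bound to ours is due to Li and Haupt [11]. Under incoherence, they locate outlier *columns* adaptively, with as few measurements as the squared rank plus the number of outliers, up to constant and logarithmic factors. Our adaptive algorithm follows their two-step plan: first annihilate the low-rank part, then apply compressed sensing.

Rabin [13] proved a quadratic lower bound for solving linear equations by adaptive scalar products with single rows. Quadratic bounds for rank testing over finite fields are known for fixed linear queries [2] and for adaptive bilinear queries [14]. Our queries are real, adaptive and unrestricted. Moreover, $n$ may be much larger than $d$, so the EDMs consistent with the answers do not form an affine space. The number $\binom{d+2}{2}$ also appears in the Barvinok–Pataki rank bound [3, 12]. That bound gives the existence of one low-rank solution, whereas we need a statement about almost every input.

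Several tools are borrowed. Lemma 2.3 is an elementary degree-two relative of Green's hyperplane restriction theorem [8]. Recovering $t$ unknowns from $t+1$ generic measurements is familiar from analog compression [17]. Section 4.2 uses checksums in the manner of Huang and Abraham [9] and of Reed–Solomon decoding. Section 5 uses the averaging trick of rigidity theory.

### 1.2 Outline and Main Results

Throughout, $d,t\ge1$ and $n\ge d+2t+2$. We put
$$\tau=\binom{d+1}{2},\qquad m_*=\tau+(d+1)(t+1)=\binom{d+2}{2}+t(d+1).$$
The table gives our bounds on the number of queries. The first four rows concern configurations in general position. The last row concerns *spread* configurations, for which the repair is still unique (Section 2.1).

| Queries | Success on each instance | Lower bound | Upper bound |
|---|---|---|---|
| adaptive, $t=1$, $n\ge6(d+1)$ | probability $2/3$ | $\binom{d+2}2$ | $\binom{d+2}2+1$ |
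| adaptive, $n\ge6t(d+1)$ | probability $2/3$ | $\frac12(d+\sqrt{2t})^2-O(dt^{1/4})$ | $\frac12(d+\sqrt{2t})^2+O(d)$ |
| fixed, random | probability $1$ | $m_*$ | $m_*$ |
| fixed, deterministic | always | $m_*$ | $8m_*$ |
| fixed, deterministic, spread | always | $dn-d(d+3)/2$ | $2dn+2t+1$ |

Section 2 gives the model and three lemmas. Section 3 treats adaptive queries and contains the main structural result, Theorem 3.2. Section 4 treats fixed queries, and Section 5 drops general position. We count queries only and make no claim about running time or numerical stability.

## 2 Problem Description, Stresses, Preliminary Results

Let $\mathbb S^n$ be the space of symmetric matrices with the trace inner product. Let $e$ be the vector of ones and $E_{ij}=e_ie_j^T+e_je_i^T$. A matrix is *hollow* if its diagonal is zero, and *centered* if it annihilates $e$.

For $P\in\mathbb R^{n\times d}$ with rows $p_i^T$, write $D(P)=(\|p_i-p_j\|^2)$. By Schoenberg's theorem [15], a hollow $D\in\mathbb S^n$ has this form if and only if the form $-\frac12D$ on $e^\perp$ is positive semidefinite of rank at most $d$. A *Gale vector* of $P$ is a vector $z$ with $e^Tz=0$ and $P^Tz=0$.

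### 2.1 Main Problem and Query Model

**Problem 2.1.** The data are
$$M=D(P)+S,\qquad S=\sum_{ij\in\Gamma}s_{ij}E_{ij},$$
where $\Gamma$ is a set of at most $t$ pairs. We call such an $S$ *$t$-sparse*. Given $n,d,t$ and query access to $M$, find $S$.

We say that $P$ is in *general position* if every $d+1$ of its points are affinely independent. It is *spread* if every hyperplane misses at least $2t+2$ of its points. General position implies spread. The following elementary lemma shows that spread instances have a unique answer.

**Lemma 2.2.** *If $P$ is spread, $P'\in\mathbb R^{n\times d}$, and $D(P)-D(P')$ is $2t$-sparse, then $D(P)=D(P')$.*

*Proof.* Delete one point from each pair at which the matrices differ. The remaining points have the same distances in both configurations, and they affinely span $\mathbb R^d$. After an isometry we may assume that they coincide.

Let $b\le2t$ be the number of indices with $p_i\ne p_i'$, and suppose $b\ge1$. For each such $i$, the bisector of $p_i$ and $p_i'$ misses at least $2t+2-b$ unmoved points. So the matrices differ in at least $b(2t+2-b)\ge2t+1$ pairs, a contradiction. ∎

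Every linear function on hollow matrices equals $M\mapsto-\frac12\langle A,M\rangle$ for a unique centered $A\in\mathbb S^n$. We identify the query with $A$. Its answer is
$$f_A(P,s)=\langle A,PP^T\rangle-\sum_{ij\in\Gamma}s_{ij}A_{ij}.\tag{2.1}$$

In an *adaptive* algorithm, each query and the output are Borel functions of the earlier answers and of a random seed. The queries are *fixed* if they depend on the seed alone. A *random instance on $\Gamma$* is a pair $(P,s)$ with a density on $\mathbb R^{n\times d}\times\mathbb R^\Gamma$. Such an instance is almost surely in general position.

For a space $Q$ of queries, the space of *stresses* at $P$ is
$$\Sigma=\{\Omega\in Q:\Omega P=0\}.$$
The positive semidefinite stresses are centered exposing vectors in the sense of [1].

### 2.2 Two Dimension Lemmas

We use two standard facts.

* **(F1)** If $\varphi$ has maximal rank in a linear space of linear maps, then $\psi(\ker\varphi)\subseteq\operatorname{range}\varphi$ for every $\psi$ in the space [7]. Otherwise $\varphi+\varepsilon\psi$ would have larger rank for small $\varepsilon\neq0$.
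* **(F2)** If $\mathcal W$ is a semialgebraic set of nonzero vectors with $\dim\mathcal W<m$, then almost every linear map into $\mathbb R^m$ has no zero on $\mathcal W$. This follows by counting the dimension of the set of pairs (vector, map that kills it) [6].

**Lemma 2.3.** *Let $Q\subseteq\mathbb S^n$ be a subspace and $c\ge0$. For almost every $X\in\mathbb R^{n\times c}$ the following holds. If $\Sigma=\{A\in Q:AX=0\}$ is nonzero and $\rho=\max_y\dim\Sigma y$, then*
$$\dim Q\ \ge\ \binom{c+1}{2}+c\rho+\dim\Sigma\ \ge\ \binom{c+2}{2}.$$

*Proof.* Let $x_1,\dots,x_c$ be the columns of $X$. Put $Q^0=Q$, $Q^i=\{A\in Q^{i-1}:Ax_i=0\}$ and $\rho_i=\max_y\dim Q^{i-1}y$.

For almost every $X$, each $x_i$ attains the maximum $\rho_i$. Also, whenever $Q^{i-1}\ne0$, we have $x_i^TAx_i\ne0$ for some $A\in Q^{i-1}$.

By (F1), $Q^iy\subseteq Q^{i-1}x_i$ for every $y$. The first space is orthogonal to $x_i$ and the second is not. Hence $\rho_i\ge\rho_{i+1}+1$. Now use $\rho_{c+1}=\rho\ge1$ and $\dim Q=\rho_1+\dots+\rho_c+\dim\Sigma$. ∎

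**Lemma 2.4.** *Let $U\subseteq\mathbb R^{k\times d}$ be a subspace with $\dim U>jd$, where $j\ge0$ is an integer. Then $W=\operatorname{span}\{HH^T:H\in U\}$ has dimension at least $\binom{j+2}{2}$.*

*Proof.* We use induction on $j$. The case $j=0$ is clear.

Choose $x\in\mathbb R^k$ so that $E=\{H^Tx:H\in U\}$ has maximal dimension. Put $U_1=\{H\in U:H^Tx=0\}$, so that $\dim U_1>(j-1)d$. By (F1), the rows of every $H\in U_1$ lie in $E$. Thus $H\in U_1$ is determined by its products with a basis of $E$, and some basis vector $w$ satisfies $\dim U_1w\ge j$.

Write $w=H_0^Tx$ with $H_0\in U$. For $H\in U_1$,
$$Hw=(HH_0^T+H_0H^T)x\in Wx,$$
and this vector is orthogonal to $x$. The vector $H_0H_0^Tx\in Wx$ is not, since $w\neq0$. Hence $\dim Wx\ge j+1$.

The kernel of the map $W\to Wx$ contains $HH^T$ for all $H\in U_1$. By induction it has dimension at least $\binom{j+1}2$. Adding the two bounds gives the result. ∎

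## 3 Adaptive Queries

In Sections 3.1 and 3.2 we fix a support $\Gamma$, possibly empty, and a deterministic algorithm with queries $A_1,\dots,A_m$. We write $x=(P,s)$ for the input.

### 3.1 Inputs with the Same Answers

An adaptive query may be tailored to the earlier answers. We therefore need genericity inside the set of inputs that give those answers.

We define *leaves* recursively. The only leaf of level $0$ is the whole input space. Let $F$ be a leaf of level $k$. All inputs in $F$ give the same first $k$ answers, so $f=f_{A_{k+1}}$ is a single polynomial on $F$. For each $\eta\in\mathbb R$, we form a leaf of level $k+1$ from the points of $F\cap\{f=\eta\}$ at which $f|_F$ is either locally constant or has nonzero differential.

By induction, a leaf is a real analytic manifold, whose components may have different dimensions. The tangent space of a leaf of level $k$ is the common kernel of $df_{A_1},\dots,df_{A_k}$. A subset of a leaf is *null* if it has measure zero in each component. A null subset of a one-point component is empty.

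**Lemma 3.1.** *A Borel set that meets every leaf of level $k$ in a null set has measure zero.*

*Proof.* We pass from level $k$ to level $k-1$. Consider a component of a leaf of level $k-1$, and let $f=f_{A_k}$. If $f$ is constant there, the component is also a component of a leaf of level $k$. Otherwise, by analyticity, the critical points of $f$ form a null set. Away from them, $f$ is a submersion whose fibres lie in leaves of level $k$, and Fubini's theorem applies. ∎

The exceptional sets used below are defined by first-order formulas in $x$, the queries and the output. These are Borel functions of $x$, so the sets are Borel by the Tarski–Seidenberg theorem [6].

### 3.2 The Cost of a Stress

For a given input, let $Q_k=\operatorname{span}(A_1,\dots,A_k)$, and define
$$N_k=Q_kP,\qquad L_k=\{Y\in N_k:P^TY=0\},\qquad \mathcal B_k=(P^TQ_kP)^\perp\subseteq\mathbb S^d.$$
We omit the index when $k=m$. Let $\Sigma$ be the space of stresses of $Q$ at $P$. Rank-nullity for $A\mapsto AP\mapsto P^TAP$ gives
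$$\dim Q=\dim\Sigma+\dim L+\tau-\dim\mathcal B.\tag{3.1}$$

**Theorem 3.2.** *For almost every input the following hold.*

1. *If the algorithm outputs $S$, then the map $\Omega\mapsto(\Omega_{ij})_{ij\in\Gamma}$ sends $\Sigma$ onto $\mathbb R^\Gamma$.*
2. *$\langle\Omega,HH^T\rangle=0$ for all $\Omega\in\Sigma$ and all $H\in L^\perp\subseteq\mathbb R^{n\times d}$.*
3. *If $\Sigma\ne0$, then $\dim Q=\tau+\dim L+\dim\Sigma$.*

*Proof.* By Lemma 3.1, almost every input lies on a leaf of each level.

On a leaf of level $k$, the spaces $Q_k$ and, if $k<m$, $Q_{k+1}$ are fixed. The rank of an analytic matrix function is locally constant off a null set. By Lemma 3.1 we may therefore assume the following for each $k$: the dimensions of $Q_iP'$ and $P'^TQ_iP'$, for $i\in\{k,k+1\}$ with $i\le m$, are constant for $(P',s')$ near $x$ on the leaf of level $k$.

By (2.1), $(H,0)$ is tangent to that leaf for every $H\in N_k^\perp$.

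*Item 1.* The output is constant on a leaf of level $m$. On a component where $s$ is not constant, the output is correct only on a null set. So for almost every successful input, $s$ is locally constant on its leaf. The normal space
$$\{(2AP,\,-(A_{ij})_{ij\in\Gamma}):A\in Q\}$$
then contains $\{0\}\times\mathbb R^\Gamma$, which is the claim.

*Item 2.* Let $\Omega\in\Sigma$. By constant rank, $\Omega$ extends near $x$ on the last leaf to a smooth family $\Omega(x')\in Q$ with $\Omega(x')P'=0$. Differentiating along $(H,0)$, with $H\in N^\perp$, gives $\Omega H=-\dot\Omega P\in N$. Since $P^T\Omega=0$, we obtain
$$\Omega N^\perp\subseteq L.\tag{3.2}$$
In particular, $\langle\Omega H,H\rangle=0$ on $N^\perp$. Now $L^\perp=N^\perp+\{PC:C\in\mathbb R^{d\times d}\}$, and adding $PC$ to $H$ does not change $\langle\Omega H,H\rangle$.

*Item 3.* Fix $B\in\mathcal B$. By (3.1) it suffices to prove $B=0$. We first show by induction that
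$$L_{k+1}B\subseteq L_k\qquad(0\le k<m).\tag{3.3}$$
If $P^TQ_{k+1}P\ne P^TQ_kP$, then $L_{k+1}=L_k$. In this case (3.3) follows from the previous step, or from $L_0=0$.

Otherwise $P'^TQ_{k+1}P'=P'^TQ_kP'$ holds near $x$ on the leaf of level $k$. By constant rank there is a smooth family
$$A(x')\in A_{k+1}+Q_k\quad\text{with}\quad P'^TA(x')P'=0.$$
Put $A=A(x)$, so that $L_{k+1}=L_k+\mathbb R\,AP$. Differentiating along $(H,0)$, with $H\in N_k^\perp$, gives
$$H^TAP+P^TAH=-P^T\dot AP,\qquad \dot A\in Q_k.$$
Take the inner product with $B\in\mathcal B\subseteq\mathcal B_k$. We get $\langle APB,H\rangle=0$ for all such $H$, so $APB\in N_k$. Also $P^TAPB=0$, so $APB\in L_k$. This proves (3.3).

It follows that $LB^m=0$. Since $B$ is symmetric, $LB=0$.

Now take $0\ne\Omega\in\Sigma$. By (3.2), $\Omega HB=0$ for all $H\in N^\perp$. Hence, for every $Y\in\mathbb R^{n\times d}$ and $H\in N^\perp$,
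$$\langle\Omega YB,H\rangle=\langle Y,\Omega HB\rangle=0.$$
So $\Omega YB\in N$. Since $P^T\Omega=0$, this matrix lies in $L$. Using $LB=0$ once more gives $\Omega YB^2=0$ for every $Y$. Therefore $B^2=0$, and so $B=0$. ∎

### 3.3 The Lower Bound

Let $k$ be the largest integer with $\binom k2\le t$, and let $j$ be the largest integer with $\binom{j+1}2\le k$. Define
$$r_-=k-j,\qquad r_+=\min\Big\{r:\binom{r+2}{2}\ge t+2\Big\}.$$
Then $r_-=\sqrt{2t}+O(t^{1/4})$ and $r_+=\sqrt{2t}+O(1)$. For $t=1$ both equal $1$.

**Theorem 3.3.** *Let $\Gamma$ consist of $t$ pairs and contain all pairs of some $k$ indices. An adaptive randomized algorithm with fewer than*
$$\tau+dr_-+t$$
*queries finds $S$ with probability zero on every random instance on $\Gamma$. For $t=1$ this number is $\binom{d+2}{2}$, and $\Gamma$ may be any pair.*

*Proof.* Fix the seed, and consider a successful input for which Theorem 3.2 holds. Item 1 gives $\dim\Sigma\ge t$.

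Let $U$ consist of those $H\in L^\perp$ that vanish outside the $k$ chosen rows. Then $\dim U\ge kd-\dim L$. By item 2, the space $W=\operatorname{span}\{HH^T:H\in U\}$ is orthogonal to $\Sigma$.

A hollow member of $W$ is supported on $\Gamma$, so it is zero by item 1. Thus members of $W$ are determined by their diagonals, and $\dim W\le k<\binom{j+2}2$. Lemma 2.4 gives $\dim U\le jd$. Hence $\dim L\ge d(k-j)$, and item 3 yields $m\ge\tau+dr_-+t$.

With fewer queries, the successful inputs therefore form a null set for every seed. ∎

The bound holds even if the algorithm is told the positions of the errors. The same argument gives the exact cost of one step of facial reduction.

**Corollary 3.4.** *Let $P$ have a density and let $S=0$. To output a nonzero centered exposing vector with positive probability, an adaptive randomized algorithm needs $\binom{d+2}{2}-1$ queries. This number suffices.*

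*Proof.* Append the output as a further query, and apply Theorem 3.2 with $\Gamma=\emptyset$. On success there is a stress $\Omega\ne0$. Let $v$ be an eigenvector of $\Omega$ with nonzero eigenvalue. The form $\langle\Omega H,H\rangle$ is definite on $\{vu^T:u\in\mathbb R^d\}$ and vanishes on $L^\perp$. So $\dim L\ge d$, and $\dim Q\ge\tau+d+1=\binom{d+2}2$.

Conversely, the next proof finds a nonzero Gale vector $z$ with $\tau+d$ queries, and $zz^T$ is an exposing vector. ∎

### 3.4 An Algorithm with Few Gale Vectors

**Theorem 3.5.** *There is an adaptive algorithm with $\tau+dr_++t+1$ queries that solves each general position instance with probability at least $1-2t(d+1)/n$. For $t=1$ it uses $\binom{d+2}2+1$ queries.*

*If $t=1$ and bounds $1/c\le|s_{ij}|\le c$ are known, then $\binom{d+2}{2}$ queries achieve the same probability. By Theorem 3.3, this is optimal when $n>2(d+1)$.*

*Proof.* Choose $d+1$ distinct anchors $a_0,\dots,a_d$ uniformly at random. With the stated probability, $S$ vanishes in their rows and columns. Assume this. Querying the $\tau$ distances between the anchors places them in $\mathbb R^d$.

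Let $x$ be a vector that vanishes on the anchors. The $d$ queries
$$(e_{a_i}-e_{a_0})^TMx=(\|p_{a_i}\|^2-\|p_{a_0}\|^2)\,e^Tx-2(p_{a_i}-p_{a_0})^TP^Tx$$
determine $P^Tx$. We can then change the anchor coordinates of $x$ to obtain a Gale vector $z$. Since $D(P)z$ is a multiple of $e$,
$$(Mz)_l-(Mz)_{a_0}=(Sx)_l\qquad\text{for all } l.$$

Do this for the $r_+$ columns of a matrix $X$ that is Gaussian outside the anchor rows. Any linear function of $SX$ now costs one query. Ask $t+1$ independent Gaussian linear functions of $SX$.

Let $\Gamma'$ be any set of at most $t$ pairs avoiding the anchors, and put
$$\mathcal E=\operatorname{span}(\{S\}\cup\{E_{ij}:ij\in\Gamma'\}).$$
Then $\dim\mathcal E\le t+1<\binom{r_++2}{2}$. By Lemma 2.3, the map $T\mapsto TX$ is almost surely injective on $\mathcal E$. The $t+1$ Gaussian functions are then almost surely injective on $\mathcal EX$. There are finitely many $\Gamma'$. So $S$ is the only $t$-sparse matrix avoiding the anchors that fits the answers.

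For the last statement, take $\lambda>c^2$ and one vector $x$ with $x_l=\lambda^{2^l}$ off the anchors. The single query
$$z^TMz=2s_{ij}\lambda^{2^i+2^j}$$
determines the exponent, and hence $i$, $j$ and $s_{ij}$. ∎

Since $\tau+d\sqrt{2t}+t=\frac12(d+\sqrt{2t})^2+d/2$, Theorems 3.3 and 3.5 give the first two rows of the table.

## 4 Queries Fixed in Advance

Fixed queries can be accumulated in one pass over the data. In this model each further error costs $d+1$ queries.

### 4.1 The Exact Count

**Theorem 4.1.**

1. *Fixed randomized queries that solve every general position instance with probability one number at least $m_*$.*
2. *Fewer than $m_*-(d+1)$ fixed queries succeed with probability zero on random instances with $t$ errors in one row.*
3. *There are $m_*$ fixed random queries with the following property. For each hollow $M\in\mathbb S^n$, almost surely, their answers determine the set of all $t$-sparse $S'$ for which $M-S'$ is an EDM of embedding dimension at most $d$. In particular, they solve each spread instance with probability one.*

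*Proof.* Identify a set $\Gamma\subseteq\{2,\dots,n\}$ of size $t$ with the pairs $\{1,l\}$, $l\in\Gamma$.

*Item 2.* Fix the seed. By Theorem 3.2, almost every successful input has $\dim\Sigma e_1\ge t$. Lemma 2.3 then gives $m\ge\tau+dt+t=m_*-(d+1)$.

*Item 1.* Suppose that $m<m_*$. By Fubini's theorem, some seed gives an algorithm that is correct almost everywhere on each of the supports $\Gamma$.

For almost every $P$, Lemma 2.3 gives $\dim\Sigma e_1\le t$, while Theorem 3.2 shows that $\Sigma e_1$ projects onto each $\mathbb R^\Gamma$. So all these projections are bijective. Fix such a point $P_0$ near which $\dim\{A\in Q:AP=0,\ Ae_1=0\}$ is constant.

Let $\Phi(P,s)$ be the vector of answers, where now $s\in\mathbb R^{n-1}$ ranges over all errors in row $1$. By (2.1), and because queries are centered,
$$\operatorname{rank}d\Phi=\dim Q-\dim\{A\in Q:AP=0,\ Ae_1=0\}.$$
So $\Phi$ has constant rank near $(P_0,0)$. It maps a neighbourhood of this point onto a manifold $\mathcal M$ of that dimension.

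By the bijectivity above, the restriction of $\Phi$ to $s\in\mathbb R^\Gamma$ has the same rank at $(P_0,0)$. It is therefore a submersion into $\mathcal M$ near that point. Hence the output has support exactly $\Gamma$ at almost every point of $\mathcal M$ near $\Phi(P_0,0)$. This cannot hold for two different sets $\Gamma$.

*Item 3.* Put $q=d+t+1$. Let $X\in\mathbb R^{n\times q}$ have independent Gaussian columns in $e^\perp$, and put $Y(M)=-\frac12X^TMX$. The queries are $m_*$ independent Gaussian linear functions of $Y(M)$. The output is the set of $t$-sparse $S'$ such that $D(P')+S'$ gives the observed answers for some $P'$. This set contains every valid repair. We show that almost surely it contains nothing else.

Matrices of rank at most $d$ in $\mathbb S^q$ form a set of dimension $dq-\binom d2=\tau+d(t+1)$. So the matrices $Y(D(P')+S')$ form a semialgebraic set of dimension at most $m_*-1$. By (F2), almost surely, every $(P',S')$ that fits the answers satisfies $Y(M-S')=Y(D(P'))$. In particular,
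$$Y(M-S')\text{ is positive semidefinite of rank at most }d.\tag{4.1}$$

Now fix an $S'$ that is not a valid repair. We claim that the set of $X$ satisfying (4.1) has codimension at least $t+1$.

Write the form $-\frac12(M-S')$ on $e^\perp$ as $R^T\Lambda R$, where $R:e^\perp\to\mathbb R^\rho$ is onto and $\Lambda$ is nonsingular. Put $Z=RX$ and $a=\operatorname{rank}Z$. If $a=\rho$, then $Z^T\Lambda Z$ has as many positive and negative eigenvalues as $\Lambda$, and (4.1) fails. So assume $a<\rho$, and let $Z_0$ consist of $a$ independent columns of $Z$.

Each of the other $q-a$ columns lies in the proper subspace $\operatorname{range}Z_0$. This imposes codimension at least $q-a$. The map $Z_0\mapsto Z_0^T\Lambda Z_0$ is a submersion. So if $a>d$, the rank condition in (4.1) imposes a further codimension $\binom{a-d+1}{2}\ge a-d$. In both cases the total is at least $q-d=t+1$, which proves the claim.

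The $t$-sparse matrices form a set of dimension $t$. The union of the exceptional sets of $X$ is therefore semialgebraic of positive codimension, and it has measure zero. The last assertion follows from Lemma 2.2. ∎

### 4.2 Deterministic Queries in General Position

**Theorem 4.2.** *There are $\binom{d+4t+2}{2}+2t$ explicit fixed queries that solve every general position instance. There is also a list of at most $8m_*$ fixed queries that does so.*

*Proof.* Let $I=\{1,\dots,d+2t+2\}$, and let $R$ be its complement. Let $X$ have rows $(1,l,\dots,l^{2t-1})$ for $l\in R$. We record
$$M_{II},\qquad M_{IR}X,\qquad X^TM_{RR}X.\tag{4.2}$$
This takes the stated number of queries. Suppose that $(P,S)$ and $(P',S')$ give the same record, and put $T=S-S'$.

Lemma 2.2, applied to the block $I$, gives $T_{II}=0$. After an isometry, $p_a=p_a'$ for $a\in I$.

For a column $x$ of $X$, put $\sigma_x=\sum_lx_l\|p_l\|^2$ and $\mu_x=\sum_lx_lp_l$. Then
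$$(D(P)_{IR}x)_a=\sigma_x-2p_a^T\mu_x+\|p_a\|^2e^Tx.$$
The difference between this expression and its counterpart for $P'$ is an affine function of $p_a$. It equals $-(T_{IR}x)_a$, so it vanishes for at least $d+2$ indices $a\in I$. By general position, $\sigma_x=\sigma_x'$ and $\mu_x=\mu_x'$. Hence $T_{IR}X=0$. Any $2t$ or fewer rows of $X$ are independent, so $T_{IR}=0$.

For columns $x,y$ of $X$ we have
$$x^TD(P)_{RR}\,y=\sigma_xe^Ty+\sigma_ye^Tx-2\mu_x^T\mu_y.$$
Therefore $X^TT_{RR}X=0$. Thus $\sum_{i<j}T_{ij}g(i)g(j)=0$ for every polynomial $g$ of degree less than $2t$.

Suppose that $T_{ij}\ne0$. From each of the at most $2t-1$ other pairs in the support of $T$, choose an index outside $\{i,j\}$. Let $g$ have exactly these roots. The sum then has exactly one nonzero term, a contradiction. So $T=0$.

Finally, the record (4.2) depends only on the points $p_a$, $a\in I$, the pairs $(\sigma_x,\mu_x)$, and $S$. Differences of two records therefore form a semialgebraic set of dimension at most
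$$2d(d+2t+2)+4t(d+1)+2t<8m_*.$$
By (F2), some $8m_*$ linear functions separate all distinct records. ∎

For fixed $t$ and $d\to\infty$, the explicit count is $(1+o(1))m_*$.

## 5 Hard Cases: Dropping General Position

The hard cases of [1, Section 5] arise when general position fails, and some of them have several repairs. Spread instances have only one repair, and Theorem 4.1 solves them with $m_*$ random queries. We now show that deterministic fixed queries behave very differently. Their number must be at least $dn-\tau-d$, where $dn-\tau$ is the number of degrees of freedom of the configuration.

**Theorem 5.1.** *Fixed deterministic queries that solve every spread instance number at least $dn-d(d+3)/2$. Some list of $2dn+2t+1$ fixed queries suffices.*

*Proof.* Differences of two data matrices form a semialgebraic set of dimension at most $2dn+2t$. So the upper bound follows from (F2) and Lemma 2.2.

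For the lower bound, let the queries span $Q$, and suppose that
$$\dim Q<dn-\frac{d(d+3)}2=\binom d2+d(n-d-1).$$
We construct two spread instances with the same answers and different errors.

Choose $U\in\mathbb R^{n\times(d-1)}$ such that every $d$ rows of $[e\ U]$ are independent and Lemma 2.3 holds for $X=U$. Put $\Sigma=\{A\in Q:AU=0\}$. The lemma gives $\dim\Sigma e_1\le n-d-2$. Hence there is a vector $v\perp\Sigma e_1$ outside the span of $e$, $e_1$ and the columns of $U$.

The function $A\mapsto v^TAe_1$ vanishes on the kernel of $A\mapsto AU$. So there is $V\in\mathbb R^{n\times(d-1)}$ with
$$v^TAe_1+\langle AU,V\rangle=0\qquad\text{for all }A\in Q.\tag{5.1}$$

Among rows $2,\dots,n$ of $[e\ U\ v]$, choose $d+1$ independent ones. Let $\Lambda$ be a set of $2t$ further indices in $\{2,\dots,n\}$. Let $w$ be a generic vector with support $\Lambda$, and put $h=v+w$.

Any $n-2t-1$ of the rows $2,\dots,n$ of $[e\ U\ h]$ have rank $d+1$. Indeed, the set of rows that avoids $\Lambda$ contains the chosen $d+1$ rows. Any other such set contains some $l\in\Lambda$ and at least $d$ further rows, so a generic value of $w_l$ gives full rank.

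Define
$$P_\pm=[\,\varepsilon h\pm e_1\quad U\pm\varepsilon V\,].$$
We check that, for small $\varepsilon>0$, any $n-2t-1$ rows of $[e\ P_\pm]$ have rank $d+1$. If row $1$ is not among them, divide the first column of $P_\pm$ by $\varepsilon$ and use the previous paragraph. If row $1$ is among them, the rank is already $d+1$ at $\varepsilon=0$. So both configurations are spread.

By (5.1), for every $A\in Q$,
$$\langle A,P_+P_+^T-P_-P_-^T\rangle=4\varepsilon\big(h^TAe_1+\langle AU,V\rangle\big)=4\varepsilon\sum_{l\in\Lambda}w_lA_{1l}.$$
Write $4\varepsilon\sum_{l\in\Lambda}w_lE_{1l}=S_+-S_-$, where each of $S_+$ and $S_-$ has exactly $t$ nonzero pairs. By (2.1), the instances $(P_+,S_+)$ and $(P_-,S_-)$ give the same answers, although $S_+\ne S_-$. ∎

## 6 Conclusion

We have bounded the linear information needed to find errors in an EDM of known embedding dimension. For one error in general position, the limit is the size of a single block of order $d+2$, up to one query. The main step is Theorem 3.2, which shows that no adaptive strategy can obtain a stress more cheaply. With fixed queries and success probability one, each error costs exactly $d+1$ further queries. For deterministic fixed queries, general position makes the difference between $\Theta(d(d+t))$ and $\Theta(dn)$.

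Three gaps remain. The adaptive bounds differ by one query for a single error of unrestricted size, and by $O(dt^{1/4})$ for $t$ errors. The deterministic bounds in the last two rows of the table differ by constant factors. Finally, our upper bounds assume exact arithmetic, and we have not determined the cost of stable recovery when every element also carries small noise.

## References

1. A. Alfakih, W. L. Jung, H. Wolkowicz, T. Xu, *Single element error correction in a Euclidean distance matrix*, arXiv:2406.15969.
2. M.-F. Balcan, Y. Li, D. P. Woodruff, H. Zhang, *Testing matrix rank, optimally*, arXiv:1810.08171.
3. A. Barvinok, *Problems of distance geometry and convex properties of quadratic maps*, Discrete Comput. Geom. 13 (1995).
4. M. Bentert, F. V. Fomin, P. A. Golovach, M. S. Ramanujan, S. Saurabh, *When distances lie: Euclidean embeddings in the presence of outliers and distance violations*, arXiv:2503.19093.
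5. S. Bhore, D. Dey, A. de Mesmay, A. Newman, *Fitting Euclidean distances with minimum disagreements*, arXiv:2612.07493.
6. J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
7. H. Flanders, *On spaces of linear transformations with bounded rank*, J. London Math. Soc. 37 (1962).
8. M. Green, *Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann*, Lecture Notes in Math. 1389, Springer, 1989.
9. K.-H. Huang, J. A. Abraham, *Algorithm-based fault tolerance for matrix operations*, IEEE Trans. Comput. 33 (1984).
10. N. Krislock, H. Wolkowicz, *Explicit sensor network localization using semidefinite representations and facial reductions*, SIAM J. Optim. 20 (2010).
11. X. Li, J. Haupt, *Identifying outliers in large matrices via randomized adaptive compressive sampling*, arXiv:1407.0312.
12. G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res. 23 (1998).
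13. M. O. Rabin, *Solving linear equations by means of scalar products*, in Complexity of Computer Computations, Plenum, 1972.
14. C. Rashtchian, D. P. Woodruff, H. Zhu, *Vector-matrix-vector queries for solving linear algebra, statistics, and graph problems*, arXiv:2006.14015.
15. I. J. Schoenberg, *Remarks to Maurice Fréchet's article*, Ann. of Math. 36 (1935).
16. J. Tanner, S. Vary, *Compressed sensing of low-rank plus sparse matrices*, arXiv:2007.09457.
17. Y. Wu, S. Verdú, *Rényi information dimension: fundamental limits of almost lossless analog compression*, IEEE Trans. Inform. Theory 56 (2010).
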